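# CASHomon Sets Without Independence: Implicit Level Set Estimation Across Dependent Model Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A CASHomon set contains the near-optimal configurations of several model classes. The TruVaRImp algorithm estimates it with one Gaussian process per class and treats the classes as independent, although they are trained and scored on the same data. We ask whether this is safe when every per-class prior is exactly right. It is not. With two classes, $N$ candidates and cross-class correlations of order $\sqrt{\log N/N}$, TruVaRImp can discard a clear member of the set with probability tending to one. In the worst case, repairing this by wider intervals raises the confidence parameter from order $\log N$ to order $N$. We then propose TruVaRCell, which is correct under every joint distribution with the given per-class marginals. It keeps the logarithmic confidence parameter and essentially five times the budget known for independent classes. Its guarantee also allows the Rashomon tolerance to be chosen after seeing the data.

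**Keywords:** Rashomon Sets · Level-set Estimation · Gaussian Processes · Adaptive Data Analysis · Automated Machine Learning

## 1 Introduction

A *CASHomon set* [9] consists of the configurations, from any of several model classes, whose risk is within a tolerance of the best one. Ewald et al. [9] treat its construction as *level set estimation* (LSE) with an implicit threshold and solve it with TruVaRImp. Their guarantee assumes that the objective is drawn from the algorithm's *Gaussian process* (GP) prior. Their prior is block-diagonal, with one block per class.

This avoids a hard modeling question, such as how the depth of a tree relates to the width of a network. However, all classes share the training data and resampling splits, and some fit nearly the same functions. One might expect that ignoring this dependence only wastes information. We show that it can cause wrong answers, and that the problem can be removed without modeling the dependence. Our contributions are:

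**(1)** We formalize implicit LSE with known per-class priors and unknown dependence between classes (Section 3).

**(2)** We prove that vanishingly weak dependence can make TruVaRImp fail (Theorem 1). Over order $N$ evaluations, its worst-case confidence parameter has order $\log N+\min\{\mathcal I,N\}$, where $\mathcal I$ is the mutual information between classes (Theorem 1 and Proposition 1).

**(3)** We introduce TruVaRCell (Section 4). Up to constants, it attains the guarantee of [9] under arbitrary dependence, Gaussian or not, and for all tolerances at once (Theorem 2).

## 2 Related Work

Our work connects (i) GP methods for LSE with (ii) inference from data whose collection depends on the unknown quantity.

**Level set estimation and model selection.** Bryan et al. [3] introduced the straddle rule, and Gotovos et al. [10] added implicit thresholds. Bogunovic et al. [2] developed truncated variance reduction, on which TruVaRImp builds. We reuse their greedy step and its cost analysis. The guarantees in [2, 9, 10] rest on the confidence lemma of Srinivas et al. [19], which needs the full joint prior. Separate GPs per model class are also used in Bayesian optimization [14].

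Frequentist guarantees such as those of Mason et al. [12] hold for each fixed function, and hence under any dependence. They involve the function's norm in the reproducing kernel Hilbert space. For a GP draw, the expected squared norm equals the rank of the kernel matrix, which can be $N$. Zheng et al. [20] identify near-optimal regions for a whole range of tolerances. Our confidence statement also covers a range, but evaluations are spent only on the tolerance requested.

**Selection effects and misspecified priors.** It is classical that a posterior can be invalid when sampling depends on unobserved values [4, 15]. Adaptive designs are also known to force dimension-dependent confidence widths [11, Ch. 20]. In our example, the selection is made by an unmodified algorithm whose classes interact only through shared thresholds and scheduling.

General remedies for a wrong prior pay for its total variation distance from the truth [18] or switch to frequentist confidence sequences [13]. Proposition 1 applies the description-length and change-of-measure arguments of adaptive data analysis [5, 7, 17]. Our algorithm borrows the idea of withholding observations from an estimator to protect its validity [1]. It also follows local computation algorithms [16] in revealing parts of an object that does not depend on the order of queries. To our knowledge, no earlier guarantee for implicit LSE matches the well-specified budget from per-class priors alone.

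## 3 Formalization of Dependent Model Classes

Let $\Lambda=\Lambda_1\sqcup\dots\sqcup\Lambda_K$ consist of $N$ candidates from $K$ classes. Candidate $\lambda$ has objective value $c(\lambda)$ and known evaluation cost $\operatorname{cost}(\lambda)>0$. The CASHomon set is $\{\lambda:c(\lambda)\le h\}$, where
$$h=(1+\varepsilon_{\rm rel})\,c_{\min}+\varepsilon_{\rm abs},\qquad c_{\min}=\min_\lambda c(\lambda).$$
A partition $(L,H,U)$ of $\Lambda$ is *$\epsilon$-accurate* if $c\le h$ on $L$, $c>h$ on $H$, and $|c-h|\le\epsilon/2$ on $U$.

The $s$-th evaluation of $\lambda$ returns $Y(\lambda,s)=c(\lambda)+e(\lambda,s)$. A *design* is a vector of counts $d\in\mathbb N_0^\Lambda$. It reveals $Y_d=\{Y(\lambda,s):s\le d(\lambda)\}$. We write $\mu_d$ and $\sigma_d^2$ for the posterior mean and variance computed from $Y_d$ with the block-diagonal kernel. Given a confidence parameter $\beta$, the confidence interval of $\lambda$ has center $\mu_d(\lambda)$ and *half-width* $\beta^{1/2}\sigma_d(\lambda)$.

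### 3.1 Background on TruVaRImp

TruVaRImp works in epochs $i$, with confidence parameters $\beta_{(i)}$, targets $\eta_{(i)}=r^{i-1}\eta_{(1)}$ and slack $\bar\delta>0$. Put
$$\rho=1+\varepsilon_{\rm rel},\qquad a_i=(1+\bar\delta)\eta_{(i)}.$$
It maintains unclassified points $U$ and potential minimizers $M$, both initially $\Lambda$. Each step evaluates the candidate that gives the largest decrease per unit cost in
$$\sum_{\lambda\in U}\big(\beta_{(i)}\sigma_d^2(\lambda)-\eta_{(i)}^2\big)_++\sum_{\lambda\in M}\big(\rho^2\beta_{(i)}\sigma_d^2(\lambda)-\eta_{(i)}^2\big)_+.\tag{1}$$
From the updated intervals $[l(\lambda),u(\lambda)]$ it computes
$$c^{\rm pes}=\min_Mu,\qquad h^{\rm pes}=\rho\,c^{\rm pes}+\varepsilon_{\rm abs},\qquad h^{\rm opt}=\rho\min_Ml+\varepsilon_{\rm abs}.$$
A point of $U$ moves to $L$ if $u\le h^{\rm opt}$, and to $H$ if $l>h^{\rm pes}$. A point leaves $M$ if $l>c^{\rm pes}$. These decisions are final. The epoch ends when all half-widths are at most $a_i$ on $U$ and at most $a_i/\rho$ on $M$.

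The analysis in [9] uses the hard sets $\overline U_{(0)}=\overline M_{(0)}=\Lambda$ and
$$\overline U_{(i)}=\{\lambda:|c(\lambda)-h|\le4a_i\},\qquad\overline M_{(i)}=\{\lambda:c(\lambda)\le c_{\min}+4a_i/\rho\}.$$
Let $C_i^*$ be the least cost of a design whose half-widths, under $\beta_{(i)}$, are at most $\eta_{(i)}$ on $\overline U_{(i-1)}$ and at most $\eta_{(i)}/\rho$ on $\overline M_{(i-1)}$. Let
$$\ell_i=\log\frac{\beta_{(i)}\big(|\overline U_{(i-1)}|+\rho^2|\overline M_{(i-1)}|\big)}{\bar\delta^2\eta_{(i)}^2}.$$
We call the kernel *submodular* if $S\mapsto\sigma_d^2(\lambda)-\sigma_{d+S}^2(\lambda)$ is submodular on multisets $S$, for all $d$ and $\lambda$.

Suppose that the joint prior is correct and the kernel is submodular. Suppose also that $\beta_{(i)}\ge2\log(\pi^2Nt_i^2/(6\delta))$, where $t_i$ is the budget through epoch $i$ divided by the least evaluation cost. The convergence theorem of [9] then gives, with probability at least $1-\delta$, a cost of at most
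$$C_i^*\ell_i+\max_\lambda\operatorname{cost}(\lambda)\tag{2}$$
for epoch $i$, and $\epsilon$-accuracy after the first epoch with $8a_i\le\epsilon$. Submodularity serves to bound the cost. The correctness of $L$ and $H$ comes from the validity of the intervals.

### 3.2 From Independent to Coupled Model Classes

**Definition 1.** A *coupling* is any joint law of $c$ and $e$ such that, for each class $m$:

- $c|_{\Lambda_m}$ is a centered GP with known kernel $k_m$, and $k_m(\lambda,\lambda)\le1$;
- the errors $e(\lambda,s)$, $\lambda\in\Lambda_m$, are centered Gaussians with known variances $\varsigma^2(\lambda)\ge0$, independent of each other and of $c|_{\Lambda_m}$.

Nothing is assumed across classes, for either values or errors.

For a fixed design, block-diagonal intervals have the right coverage under every coupling. The difficulty is adaptivity. Observations in one class move the threshold, and the threshold decides which points of a second class are evaluated. Under dependence, that decision carries information about the second class which its posterior ignores.

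## 4 An Algorithm for Arbitrarily Coupled Model Classes

The idea is to define a separate explicit-threshold run for every possible location of the threshold. Within one run, each class responds only to its own observations. The implicit threshold then selects which runs are carried out, but cannot influence their contents.

### 4.1 The TruVaRCell Algorithm

We take $1/r$ to be an integer of at least two, and allow any $\rho\ge1+\varepsilon_{\rm rel}$.

**Refinement.** The routine $\operatorname{Refine}(A,d,\beta,\eta)$ extends the design $d$ separately in each class $m$. While some half-width on $A\cap\Lambda_m$ exceeds $(1+\bar\delta)\eta$, it adds the evaluation in $\Lambda_m$ with the largest decrease per unit cost in
$$\Delta_m(d)=\sum_{\lambda\in A\cap\Lambda_m}\big(\beta\sigma_d^2(\lambda)-\eta^2\big)_+.$$
Ties are broken in a fixed order. The routine uses only variances, so it does not look at observed values.

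**Cell trees.** We use a *threshold tree* with scale $p=1$ and a *minimum tree* with scale $p=\rho$. The root, at level $0$, is $\mathbb R$. The cells at level $i\ge1$ are the intervals $[ka_i/p,(k+1)a_i/p)$, $k\in\mathbb Z$. Each lies in one parent at level $i-1$.

The root has active set $A_{\mathbb R}=\Lambda$. For a cell $J$ at level $i-1$ and each child $J'$ of $J$, define
$$\begin{aligned}
d_J&=\operatorname{Refine}\big(A_J,\,d_{\operatorname{parent}(J)},\,\beta_{(i)},\,\eta_{(i)}/p\big),\\
B_J(\lambda)&=\big[\mu_{d_J}(\lambda)\pm\beta_{(i)}^{1/2}\sigma_{d_J}(\lambda)\big]\quad\text{for }\lambda\in A_J,\\
A_{J'}&=\{\lambda\in A_J:B_J(\lambda)\cap J'\ne\emptyset\}.
\end{aligned}\tag{3}$$
The root starts from the empty design. Each $B_J(\lambda)$ has length at most $2a_i/p$.

Both infinite trees are functions of $Y$, whether or not they are ever computed. To *open* $J$ means to perform the missing evaluations of $d_J$ and compute its intervals.

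> **Algorithm 1: TruVaRCell**
>
> Initialize $W_0=\mathbb R$, $L=H=\emptyset$ and $U=\Lambda$. For epochs $i=1,2,\dots$:
>
> 1. Set $l^*=u^*=\infty$. Scan from left to right the level-$(i-1)$ cells $J$ of the minimum tree that meet $W_{i-1}$. If $\inf J>u^*$, end the scan. Otherwise open $J$, and update $l^*$ and $u^*$ to the smallest lower and smallest upper interval endpoints seen in this scan.
> 2. Set $W_i=W_{i-1}\cap[l^*,u^*]$ and $T_i=(1+\varepsilon_{\rm rel})W_i+\varepsilon_{\rm abs}$. Abort if $W_i$ is empty.
> 3. Open the level-$(i-1)$ cells of the threshold tree that meet $T_i$.
> 4. For each $\lambda\in U$, inspect its intervals in all threshold-tree cells opened so far. Move $\lambda$ to $L$ if some upper endpoint is at most $\min T_i$. Otherwise, move it to $H$ if some lower endpoint exceeds $\max T_i$.
> 5. If $8a_i\le\epsilon$, return $(L,H,U)$.

**Implementation Notes.** Evaluations are cached and shared between cells. A cell must nevertheless ignore every cached observation outside its own design $d_J$, because the availability of that observation can depend on other classes.

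## 5 Guarantees

We address three research questions:

- **RQ 1** Does TruVaRImp remain correct when the classes are dependent?
- **RQ 2** How much must its intervals be widened?
- **RQ 3** Can a different algorithm avoid that cost?

### 5.1 Failure of TruVaRImp

**Theorem 1.** Fix $\varepsilon_{\rm rel}=0$, $\varepsilon_{\rm abs}>0$, and parameters with $(1+\bar\delta)\eta_{(1)}\le\varepsilon_{\rm abs}/16$. Let $n$ be large, let $\gamma\in(0,1]$, and suppose that
$$6\log n\le\beta_{(1)}\le(\gamma/200)^2\,n.$$
There is a centered, jointly Gaussian objective on two classes, with $N=3n+2$ candidates, unit costs and no noise, such that:

(a) every linear statistic of one class has absolute correlation at most $\gamma$ with every linear statistic of the other, and the mutual information between the classes is $-\frac n2\log(1-\gamma^2)$;

(b) with probability $1-o(1)$, TruVaRImp with the exact per-class kernels moves a candidate $z$ with $c(z)\le h-\varepsilon_{\rm abs}/2$ into $H$ within $2n$ evaluations.

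The $o(1)$ term, as $n\to\infty$, is uniform in $\gamma$ and $\beta_{(1)}$.

The proof is in Appendix B. Since decisions are final, no further budget restores accuracy.

On this instance $C_1^*\le N$. Hence, for fixed $\delta$ and large $n$, the value $\beta_{(1)}=7\log n$ meets the confidence requirement of [9]. Correlations of size $\gamma=200\sqrt{7\log n/n}$ then cause failure. With the same marginals and independent classes, a union bound shows that any misclassification within $2n$ steps has probability at most $2nNe^{-\beta_{(1)}/2}=O(1/n)$.

### 5.2 The Cost of Wider Intervals

**Proposition 1.** Consider any rule that selects evaluations from past observations, and let $\beta_t^0=2\log(\pi^2N(t+1)^2/(6\delta))$. In each case below, with probability at least $1-\delta$, the block-diagonal intervals with parameter $\beta_t$ cover $c(\lambda)$ for all candidates and all times $t$.

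(a) The coupling is arbitrary and $\beta_t\ge\beta_t^0+2(N+t)\log2$.

(b) The objective is jointly Gaussian, all errors are independent of it and of each other, and $\beta_t\ge\beta_t^0+2\log(K/\delta)+4\mathcal I$. Here $\mathcal I$ is the largest mutual information between the values of one class and those of all other classes.

(c) The coupling is arbitrary and $\beta_t\ge\beta_t^0$. Each class proposes its next evaluation from its own observations only, and the rule chooses among these proposals.

The proof is in Appendix C. Taking $\gamma^2=200^2\beta_{(1)}/n\le1/2$ in Theorem 1 gives failure with $\mathcal I\le n\gamma^2=200^2\beta_{(1)}$. Taking $\gamma=1$ gives failure with $\beta_{(1)}$ proportional to $N$. Thus the additions in (b), and in (a) for $t=O(N)$, are necessary up to constants.

Widening is expensive. An isolated candidate with unit noise needs about $\beta/\eta^2$ evaluations to reach a small half-width $\eta$. Raising $\beta$ to order $N$ can therefore multiply the budget by order $N/\log N$.

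Part (c) covers the straddle rule with a fixed threshold. Separate GPs and a shared budget are harmless on their own. The failure comes from feedback between classes, here through the implicit threshold.

### 5.3 Convergence of TruVaRCell

**Theorem 2.** Fix $\delta\in(0,1)$ and $\rho\ge1$, and let $\beta_{(i)}\ge2\log(2\pi^2Ni^2/\delta)$. Under every coupling, with probability at least $1-\delta$, the following hold simultaneously for all $\varepsilon_{\rm abs}\ge0$, all $\varepsilon_{\rm rel}\in[0,\rho-1]$ and all epochs $i$.

(a) For arbitrary kernels, TruVaRCell does not abort, and its partition after epoch $i$ is $8a_i$-accurate.

(b) For submodular kernels, epoch $i$ costs at most $5\,C_i^*\,(1+\max\{\ell_i,0\})$.

If Refine instead adds, in each class, a cheapest design reaching half-width $\eta$ on $A$, then (a) still holds and epoch $i$ costs at most $5\,C_i^*$ for arbitrary kernels.

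The proof is in Appendix A. For $\rho=1+\varepsilon_{\rm rel}$, the hard sets, targets and number of epochs are exactly those behind (2). The condition on $\beta_{(i)}$ differs by an additive $2\log12$ and has the epoch number in place of $t_i$. No extra term appears for the number of classes or the strength of their dependence.

## 6 Discussion, Limitations and Future Work

Treating model classes as independent is not a conservative assumption when the threshold is implicit. The resulting errors can be avoided at constant-factor cost, using only the per-class priors. The same construction lets a user inspect results before settling on a tolerance.

Our results are theoretical and assume known per-class kernels. The instance in Theorem 1 is tailored to the algorithm's parameters and has large constants. Its kernel is neither stationary nor submodular. It concerns the version of TruVaRImp analyzed in [9], whereas the experiments there allow decisions to be revised. It is therefore no evidence that those experiments are wrong.

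TruVaRCell tolerates dependence but does not exploit it, so a correct joint prior may permit cheaper searches. Our argument also uses the fact that the classes interact through one real number. We leave open whether a similar guarantee holds when membership also depends on a separately modeled constraint, such as fairness, at every candidate.

## Appendix A: TruVaRCell Analysis

### A.1 Setup and Lemmas

The first lemma is the argument of [19, Lemma 5.1], restricted to one class.

**Lemma 1.** Let $\lambda\in\Lambda_m$, let $D$ be a random design on $\Lambda_m$, and let $E$ be an event. Suppose that, for every design $d$ on $\Lambda_m$, the event $E\cap\{D=d\}$ is determined by $Y_d$. Then, under every coupling,
$$\mathbb P\big(E,\ |c(\lambda)-\mu_D(\lambda)|>\beta^{1/2}\sigma_D(\lambda)\big)\le e^{-\beta/2}\,\mathbb P(E).$$

*Proof.* For fixed $d$, the residual $c(\lambda)-\mu_d(\lambda)$ is $\mathcal N(0,\sigma_d^2(\lambda))$ and independent of $Y_d$. This involves only the law of class $m$. Apply the Gaussian tail bound $\mathbb P(|Z|>x)\le e^{-x^2/2}$ on each event $E\cap\{D=d\}$, and sum over $d$. ∎

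The second lemma follows the greedy analysis of [2].

**Lemma 2.** Refine terminates for every kernel. For a submodular kernel, the evaluations it adds cost at most
$$C^*(A)\Big(1+\max\Big\{\log\frac{\beta|A|}{\bar\delta^2\eta^2},0\Big\}\Big),$$
where $C^*(A)$ is the least cost of a design with half-widths at most $\eta$ on $A$.

*Proof.* Fix a class $m$ in which the loop runs. Before each step, some $\lambda\in A\cap\Lambda_m$ has $\beta\sigma_d^2(\lambda)>(1+\bar\delta)^2\eta^2$. In particular, $\Delta_m>\bar\delta^2\eta^2$. Evaluating this $\lambda$ would reduce its variance by $\sigma_d^4(\lambda)/(\sigma_d^2(\lambda)+\varsigma^2(\lambda))$, and hence reduce $\Delta_m$ by at least a fixed positive amount. The greedy step achieves at least $\min\operatorname{cost}/\max\operatorname{cost}$ times that amount. So the loop terminates.

Let $S$ be an optimal design for $A\cap\Lambda_m$, and let $\Gamma_m$ be its cost. Then $\Delta_m(d+S)=0$. Submodularity makes variance reduction subadditive, and truncation preserves this. The decreases offered by the individual evaluations in $S$ therefore sum to at least $\Delta_m(d)$.

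It follows that the greedy choice $\lambda'$ decreases $\Delta_m$ by at least $\Delta_m(d)\operatorname{cost}(\lambda')/\Gamma_m$. Hence $\operatorname{cost}(\lambda')\le\Gamma_m$, and the step multiplies $\Delta_m$ by at most $\exp(-\operatorname{cost}(\lambda')/\Gamma_m)$.

Initially $\Delta_m\le\beta|A|$. All steps but the last thus cost at most $\Gamma_m\log(\beta|A|/(\bar\delta^2\eta^2))$ in total, and the last costs at most $\Gamma_m$. Finally, $\sum_m\Gamma_m=C^*(A)$ because the working kernel is block-diagonal. ∎

Let $\mathcal E$ be the event that $c(\lambda)\in B_J(\lambda)$ for every cell $J$ of both trees and every $\lambda\in A_J$. This includes cells that are never opened. Each level below the root has infinitely many cells, but a candidate is active in few of them on average.

**Lemma 3.** Under every coupling, $\mathbb P(\mathcal E)\ge1-\delta$.

*Proof.* Fix a tree of scale $p$ and a candidate $\lambda\in\Lambda_m$. Put
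$$q_i=e^{-\beta_{(i)}/2}\le\frac{\delta}{2\pi^2Ni^2}<\frac1{18}.$$
Let $\nu_i$ be the expected number of level-$i$ cells in which $\lambda$ is active. Then $\nu_0=1$.

Fix a cell $J$ at level $i-1$. Its chain of ancestors is deterministic, and the designs increase along this chain. By (3), the class-$m$ parts of the active sets and designs are computed from class-$m$ observations in earlier designs of the chain. Hence $\{\lambda\in A_J,\ d_J|_{\Lambda_m}=d\}$ is determined by $Y_d$. Lemma 1 gives
$$\mathbb P\big(\lambda\in A_J,\ c(\lambda)\notin B_J(\lambda)\big)\le q_i\,\mathbb P(\lambda\in A_J).$$
Summing over $J$, the expected number of incorrect intervals for $\lambda$ at level $i-1$ is at most $q_i\nu_{i-1}$.

Now consider a level-$i$ cell in which $\lambda$ is active. If its parent's interval is correct, the cell meets $[c(\lambda)-2a_i/p,\ c(\lambda)+2a_i/p]$. Only five level-$i$ cells do so. Each incorrect parent interval has length at most $2a_i/p$ and meets at most three level-$i$ cells. Therefore
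$$\nu_i\le5+3q_i\nu_{i-1},$$
and induction gives $\nu_i\le6$. The expected number of incorrect intervals over both trees, all candidates and all levels is at most $12N\sum_iq_i\le\delta$. ∎

### A.2 Proof of the Convergence Theorem

The event $\mathcal E$ does not depend on the tolerances once $\rho$ is fixed. We argue deterministically on it. Two facts follow from (3).

- **(F1)** If $c(\lambda)\in J$, then $\lambda\in A_J$. This is an induction along the ancestors of $J$.
- **(F2)** If $J$ has level $i-1\ge1$ and $\lambda\in A_J$, then $\operatorname{dist}(c(\lambda),J)\le2a_{i-1}/p$. Indeed, the parent's interval contains $c(\lambda)$ and meets $J$.

**The windows are correct.** Assume $c_{\min}\in W_{i-1}$, which holds for $i=1$. Every upper endpoint is at least $c_{\min}$, so $u^*\ge c_{\min}$ throughout the scan. The scan therefore opens the cell $J^*$ containing $c_{\min}$. By (F1), a minimizer is active there. From then on,
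$$l^*\le c_{\min}\le u^*\le c_{\min}+2a_i/\rho.\tag{4}$$
The interval attaining $l^*$ has upper endpoint at least $u^*$, so $u^*-l^*\le2a_i/\rho$. Thus $W_i$ contains $c_{\min}$ and has length at most $2a_i/\rho$. Consequently, $T_i$ contains $h$ and has length at most $2a_i$.

**The partition is accurate.** All intervals are correct and $h\in T_i$, so all moves to $L$ and $H$ are correct.

Suppose $\lambda$ remains in $U$ after epoch $i$, and let $\theta$ be the point of $T_i$ nearest to $c(\lambda)$. Every interval inspected for $\lambda$ in Step 4 meets $T_i$ and contains $c(\lambda)$. It therefore contains $\theta$.

The windows are nested, so the threshold-tree cells of levels $0,\dots,i-1$ containing $\theta$ have all been opened. By induction using (3), $\lambda$ is active in each of them. Its interval in the last one gives $|c(\lambda)-\theta|\le2a_i$. Hence $|c(\lambda)-h|\le4a_i$, which proves (a).

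**Parents are opened first.** In the threshold tree this follows from $T_{i+1}\subseteq T_i$. In the minimum tree, a cell opened in epoch $i+1$ meets $W_i$. Its parent then meets $W_{i-1}$ and has left endpoint at most the final value of $u^*$ in epoch $i$. Since $u^*$ only decreases during a scan, that parent was opened. Opening a cell therefore costs at most one call of Refine.

**At most five cells are opened per epoch, all on hard sets.** Epoch 1 opens the two roots, with active set $\Lambda=\overline U_{(0)}=\overline M_{(0)}$. Let $i\ge2$, and recall that $2a_i\le a_{i-1}$.

The window $W_{i-1}$ has length at most $2a_{i-1}/\rho$, so it meets at most three level-$(i-1)$ cells of the minimum tree. Each opened cell $J$ has $\inf J\le c_{\min}+2a_i/\rho$. This is immediate up to $J^*$ and follows from (4) afterwards. By (F2), every $\lambda\in A_J$ satisfies
$$c(\lambda)\le c_{\min}+(2a_i+a_{i-1}+2a_{i-1})/\rho\le c_{\min}+4a_{i-1}/\rho.$$
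Thus $A_J\subseteq\overline M_{(i-1)}$.

The window $T_i$ has length at most $a_{i-1}$, so it meets at most two level-$(i-1)$ cells of the threshold tree. By (F2), their active candidates satisfy
$$|c(\lambda)-h|\le2a_{i-1}+a_{i-1}+2a_i\le4a_{i-1},$$
and so lie in $\overline U_{(i-1)}$.

In each of these calls of Refine, $C^*(A_J)\le C_i^*$, and the logarithm in Lemma 2 is at most $\ell_i$. This proves (b).

Apart from Lemma 2, we used only that Refine is deterministic, acts separately on each class, extends its input design and reaches its target. The version with cheapest designs also has these properties, and each of its calls costs at most $C_i^*$. ∎

## Appendix B: Proof of Theorem 1

The second class will move $h^{\rm opt}$ upward in small steps. Each step lands just above or just below the upper confidence bound of one point in the first class, and so decides whether that point is evaluated next. The resulting selection bias accumulates at $z$.

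### B.1 Construction

Rescaling $c$, $\eta_{(1)}$ and $\varepsilon_{\rm abs}$ together leaves the run unchanged. We may therefore assume $\varepsilon_{\rm abs}=1.6$ and $(1+\bar\delta)\eta\le0.1$, where $\eta=\eta_{(1)}$. Write $\beta=\beta_{(1)}$ and set
$$g=\frac1{100n},\qquad\tau=\frac{\sqrt g}{2}=\frac1{20\sqrt n},\qquad\kappa=n^{-2}.$$
Define positive numbers by
$$\begin{aligned}
w_j^2&=1+(n+1-j)g&&(1\le j\le n+1),\\
v_j&=1.6-w_{j+1},\qquad(v_j')^2=w_{j+1}^2+g/2+\eta^2-v_j^2&&(1\le j\le n).
\end{aligned}$$
Then $w_j\in[1,1.005]$, $v_j\in[0.595,0.6]$ and $v_j'\in[0.8,0.82]$. The $w_j$ decrease and the $v_j$ increase, with consecutive gaps at least $g/3>2\kappa$.

Let $(\xi_j,\zeta_j)$, $1\le j\le n$, be independent pairs of standard Gaussians with correlation $\gamma$. Let $\xi_0$ and $\zeta_{n+1}$ be further independent standard Gaussians, and put $\zeta_0=0$. The first class consists of the pairs $x_j,x_j'$ and the point $z$, with
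$$c(x_j)=\frac{v_j\xi_j}{\sqrt\beta},\qquad c(x_j')=\frac{v_j'\xi_j}{\sqrt\beta},\qquad c(z)=\frac{0.7\,\xi_0-\tau\sum_{j=1}^n\xi_j}{\sqrt\beta}.$$
The second class consists of $b_1,\dots,b_{n+1}$, with
$$c(b_j)=\frac{w_j\zeta_j+\kappa\zeta_{j-1}}{\sqrt\beta}.$$
All variances are $O(1/\beta)$, and hence at most one for large $n$, also before rescaling.

The two classes are injective linear images of $(\xi_0,\dots,\xi_n)$ and $(\zeta_1,\dots,\zeta_{n+1})$. They have $n$ canonical correlations equal to $\gamma$, and the remaining one is zero. This proves (a).

### B.2 A Likely Event

Let $S_j=-\sum_{k=1}^j\xi_k\mathbf 1\{\zeta_k<0\}$. Its increments are i.i.d., with mean $\gamma/\sqrt{2\pi}$ and variance at most one. We work on the event that
$$\max_j|\xi_j|,\ \max_j|\zeta_j|\le0.58\sqrt\beta,\qquad|c(z)|\le0.1,\qquad\max_j\Big|S_j-\frac{j\gamma}{\sqrt{2\pi}}\Big|\le\sqrt{n\beta}.$$
By the Gaussian tail bound, Chebyshev's inequality and Kolmogorov's inequality, it fails with probability at most
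$$(2n+2)\,n^{-1.009}+50/\beta+1/\beta=o(1).$$
On this event, all objective values have absolute value below $0.59$. Hence $h>1.01$ and $c(z)\le h-\varepsilon_{\rm abs}/2$. Since $\gamma\sqrt{n/\beta}\ge200$, we also have
$$\frac{\tau S_j}{\sqrt\beta}\ge-0.05\quad\text{for all }j,\qquad\frac{\tau S_n}{\sqrt\beta}\ge\frac{10}{\sqrt{2\pi}}-0.05>3.9.\tag{5}$$

### B.3 The Run

Evaluating either point of pair $j$ reveals both values. We prove the following by induction over evaluations.

*The run begins with rounds $j=1,\dots,n$. Round $j$ evaluates $b_j$. If $\zeta_j\ge0$, then $x_j$ moves to $L$ and pair $j$ is skipped. Otherwise one point of pair $j$ is evaluated next. Throughout these rounds, every unrevealed point other than $z$ stays in $M$. It also stays in $U$, unless it is the point $x_j$ of a skipped pair.*

In particular, $b_{n+1}$ remains in $U$ with half-width at least one, so the first epoch does not end.

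**Selection.** Call half the decrease in (1) the *score* of a candidate. Assuming the claim so far, the scores are as follows.

- *An unrevealed $b_k$* has squared half-width $w_k^2$ or $w_k^2+\kappa^2$. Evaluating it reduces the squared half-width of each of its at most two neighbors by at most $1.01\kappa^2$. Its score lies in $w_k^2-\eta^2+[0,4\kappa^2]$.
- *A point of an unrevealed, unskipped pair $k$* receives $v_k^2+(v_k')^2-2\eta^2$ from the pair and at most $\tau^2=g/4$ from $z$. Its score lies in $w_{k+1}^2-\eta^2+[g/2,\,3g/4]$.
- *A point of a skipped pair* loses $(v_k^2-\eta^2)/2>0.17$ from that score, which leaves less than $0.85$.
- *The point $z$* has squared half-width in $[0.49,0.4925]$. Evaluating it reduces the variance of each unrevealed $\xi_k$, $k\ge1$, by at most $\tau^2/0.49$. Its score is at most $0.4925+1.02\,n\tau^2/0.49<0.5$.
- *A revealed point* has score zero.

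Scores of the first two kinds are at least $0.99$. Since $w_k^2=w_{k+1}^2+g$ and $4\kappa^2<g/2$, they decrease strictly along the list
$$b_1,\ \text{pair }1,\ b_2,\ \text{pair }2,\ \dots,\ \text{pair }n,\ b_{n+1}.$$
The algorithm thus selects the first item that is neither revealed nor skipped.

**Set updates.** Consider any update in round $j$. The variables $\zeta_1,\dots,\zeta_j$ are known, so $b_{j+1}$ has interval
$$\kappa\zeta_j/\sqrt\beta\pm w_{j+1},\qquad\text{where }|\kappa\zeta_j/\sqrt\beta|<\kappa.$$
Later points $b_k$ have centered intervals of half-width between $w_k$ and $w_k+\kappa$. Unrevealed pairs have centered intervals of half-widths $v_k$ and $v_k'$. The posterior mean of $z$ is $\tau S_{j-1}/\sqrt\beta$ or $\tau S_j/\sqrt\beta$. By (5), $l(z)>-0.76$ and $u(z)\ge0.65$.

The smallest lower endpoint is therefore that of $b_{j+1}\in M$, and
$$h^{\rm opt}=v_j+\kappa\zeta_j/\sqrt\beta.\tag{6}$$
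Every upper endpoint exceeds $-0.59$, and $u(b_{n+1})\le1.01$. Hence
$$-0.59<c^{\rm pes}\le1.01,\qquad1.01<h^{\rm pes}\le2.61.$$

Unrevealed points other than $z$ have lower endpoints at most $-0.595$. They stay in $M$ and do not enter $H$. By (6), the upper endpoints of all unrevealed $b_k$ and $x_k'$, and of all $x_k$ with $k>j$, exceed $h^{\rm opt}$. These points stay in $U$.

Directly after $b_j$ is evaluated, $u(x_j)=v_j$. By (6), $x_j$ then moves to $L$ exactly when $\zeta_j\ge0$. This completes the induction.

**The error.** During these rounds $u(z)\ge0.65>h^{\rm opt}$, so $z$ never enters $L$. At the last update of round $n$, (5) gives
$$l(z)>3.9-0.71>2.61\ge h^{\rm pes}.$$
Thus $z\in H$ after at most $2n$ evaluations. ∎

## Appendix C: Proof of Proposition 1

Note that $N\sum_{t\ge0}e^{-\beta_t^0/2}=\delta$.

(a) There are $\binom{N+t-1}{t}\le2^{N+t}$ designs with $t$ evaluations. Apply Lemma 1 to each fixed design, and take a union bound over designs, candidates and times.

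(b) Let $F_m$ be the event that some interval of class $m$ fails. Let $\mathbb Q_m$ be the law that makes class $m$ independent of the other classes and preserves both marginals. Under $\mathbb Q_m$, we can condition on all values and errors of the other classes and apply Lemma 1 at each time. This gives
$$\mathbb Q_m(F_m)\le\frac{|\Lambda_m|}{N}\cdot\frac{\delta^2e^{-2\mathcal I}}{K}.$$
Let $\gamma_j$ be the canonical correlations between class $m$ and the rest. Their mutual information is $-\frac12\sum_j\log(1-\gamma_j^2)\le\mathcal I$. In canonical coordinates [8], the density ratio is a product of bivariate factors. By Mehler's formula [6], factor $j$ has second moment $\sum_{k\ge0}\gamma_j^{2k}$ under $\mathbb Q_m$. Hence
$$\mathbb E_{\mathbb Q_m}\big[(d\mathbb P/d\mathbb Q_m)^2\big]=\prod_j(1-\gamma_j^2)^{-1}\le e^{2\mathcal I}.$$
Cauchy–Schwarz gives $\mathbb P(F_m)\le\delta\sqrt{|\Lambda_m|/(NK)}$. A second application gives $\sum_m\mathbb P(F_m)\le\delta$.

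(c) At time $t$, class $m$ has made the first $s\le t$ evaluations of the sequence it would make if run alone. Apply Lemma 1 to each prefix of that sequence with parameter $\beta_s^0\le\beta_t$. A union bound over $s$ and all candidates completes the proof. ∎
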